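\documentclass[12pt]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\tQ}{\tilde{Q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
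\DeclareMathOperator{\RS}{RS}
\DeclareMathOperator{\GSE}{GSE}
\DeclareMathOperator{\Plef}{Plef}
\DeclareMathOperator{\mis}{mis}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\res}{res}

\begin{document}

\title[Undecidability for the multiple spherical SK model]
{Undecidability beyond the replica symmetric formula for the multiple spherical Sherrington--Kirkpatrick model in worst-case external fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belius, Fr\"ober and Ko obtained a TAP variational principle, and from it a replica symmetric formula, for a fixed number $n$ of spherical Sherrington--Kirkpatrick replicas with constrained overlaps. We determine how accurate a computable formula can be when $n=\alpha N$ and $\alpha$ is small. We take orthonormal replicas at a common inverse temperature $\beta$, in external fields of bounded operator norm that may depend on the disorder. For $\beta>\beta_c$ the replica symmetric formula has error $O((\beta-\beta_c)\alpha^{2/3})$ per spin and replica, and we prove that no algorithm improves on this order. For fields described by one rational matrix in the eigenbasis of the disorder, it is undecidable on which side of a gap of this size the large $N$ free energy lies. This also rules out any computable Parisi type minimization for such fields. The proof embeds the games of $\mathrm{MIP}^*=\mathrm{RE}$ at the edge of the spectrum.
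\end{abstract}

\maketitle

\section{Introduction}

This paper concerns $n$ copies of the spherical Sherrington--Kirkpatrick (SK) model that share their disorder and have prescribed mutual overlaps \cite{FPV92,PT07}. For fixed $n$, Belius, Fr\"ober and Ko \cite{BFK23} identified the free energy with the maximum of a Thouless--Anderson--Palmer (TAP) functional. They then used Lagrange duality to turn this maximum into a replica symmetric formula involving only $n\times n$ matrices.

We ask how far such a solution can be carried when $n$ is a small multiple $\alpha N$ of the dimension and the external fields are arbitrary. At low temperature the formula acquires an error of order $\alpha^{2/3}$. One might hope to compute the correction, or to remove it with a more elaborate ansatz. We show that this is impossible, because the term of order $\alpha^{2/3}$ encodes the halting problem.

Let $H_N(\sigma)=\sqrt N\sum_{i,j}J_{ij}\sigma_i\sigma_j$, with independent standard Gaussian $J_{ij}$. \emph{We write all vectors in an orthonormal eigenbasis of $J+J^\T$}, so that
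\[
H_N(\sigma)=N\sum_{i=1}^N\lambda_i\sigma_i^2,\qquad \lambda_1\ge\dots\ge\lambda_N .
\]
The classical locations of the eigenvalues are $\theta_i=\theta(i/N)$, where $\mu([\theta(t),\sqrt2])=t$ and $\mu$ is the semicircle law on $[-\sqrt2,\sqrt2]$. The critical inverse temperature is $\beta_c=1/\sqrt2$.

The obstruction is already present for the identity constraint and a common inverse temperature $\beta>0$, and we treat only this case. Let $d\bs$ be the uniform probability measure on the matrices $\bs\in\R^{n\times N}$ with orthonormal rows $\sigma^1,\dots,\sigma^n$. For a field $\bh\in\R^{n\times N}$ with rows $h^k$ and columns $h_i$, the free energy and the ground state energy per spin and replica are
\begin{align*}
F_N(\beta,\bh)&=\frac1{nN}\log\int e^{\sum_{k}(\beta H_N(\sigma^k)+Nh^k\cdot\sigma^k)}\,d\bs,\\
G_N(\bh)&=\frac1{nN}\max_{\bs\bs^\T=I}\sum_k\big(H_N(\sigma^k)+Nh^k\cdot\sigma^k\big).
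\end{align*}
The constraint is imposed exactly. For fixed $n$ this is equivalent to the shrinking entrywise window of \cite{BFK23}; see the proof of Lemma 4.2 there.

Write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the determinant. In our case the TAP free energy and the Plefka condition of \cite{BFK23} read
\begin{gather*}
F_{\rm TAP}(\bmm)=\sum_k\big(\beta H_N(m^k)+Nh^k\cdot m^k\big)+\frac N2\log|I-\bmm\bmm^\T|+\frac{N\beta^2}2\Tr(I-\bmm\bmm^\T)^2,\\
\Plef_n(\beta)=\{\tQ:\ 0\le\tQ<I,\ \beta\|I-\tQ\|\le\beta_c\}.
\end{gather*}
Let $T_N(\beta,\bh)$ be the supremum of $\frac1{nN}F_{\rm TAP}(\bmm)$ over $\bmm\bmm^\T\in\Plef_n(\beta)$. The Lagrange bound on the energy from \cite[Section 5]{BFK23} is
\[
\GSE_N(\beta,\bh,\tQ)=\inf_{\Lambda\ge\sqrt2I}\Big(\beta\Tr(\Lambda\tQ)+\frac1{4\beta}\sum_{i=1}^Nh_i^\T(\Lambda-\theta_iI)^{-1}h_i\Big),
\]
and it leads to the \emph{replica symmetric formula}
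\begin{equation}\label{eq:RS}
\RS_N(\beta,\bh)=\frac1n\sup_{0<\tQ\in\Plef_n(\beta)}\Big(\GSE_N(\beta,\bh,\tQ)+\frac12\log|I-\tQ|+\frac{\beta^2}2\Tr(I-\tQ)^2\Big).
\end{equation}
This is the formula of \cite[Corollary 1.4]{BFK23}, before the law of large numbers is applied to the fields.

To ask whether a large $N$ limit can be computed we need sequences of fields with a finite description. For rational $\alpha\in(0,1)$ let $\cU_\alpha$ be the set of rational matrices $\bu$ with $\|\bu\|\le1$ and of size $d\times(d/\alpha)$ for some $d$. We call them \emph{profiles}. A profile defines the systems
\[
n=d\ell,\qquad N=n/\alpha,\qquad \bh=\bu\otimes I_\ell,\qquad \ell=1,2,\dots,
\]
where each entry $u_{ij}$ is replaced by the block $u_{ij}I_\ell$. Let $\underline F(\beta,\bu)$ and $\overline F(\beta,\bu)$ be the lower and upper limits of $\E F_N(\beta,\bu\otimes I_\ell)$ as $\ell\to\infty$, and define $\underline G(\bu)$ and $\overline G(\bu)$ in the same way. Our main result is the following.

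\begin{theorem}[Undecidability of the free energy]\label{thm:main}
There is a universal $c_1>0$ with the following property. Let $\beta>\beta_c$, and let $\alpha>0$ be rational and small enough depending on $\beta$. Then there are a number $t$ and an algorithm that converts any Turing machine $\M$ into a profile $\bu\in\cU_\alpha$ such that
\begin{align*}
\M\text{ halts}\quad&\Longrightarrow\quad\underline F(\beta,\bu)\ge t+c_1(\beta-\beta_c)\alpha^{2/3},\\
\M\text{ does not halt}\quad&\Longrightarrow\quad\overline F(\beta,\bu)\le t-c_1(\beta-\beta_c)\alpha^{2/3}.
\end{align*}
\end{theorem}

The next theorem shows that the order of the gap and the condition $\beta>\beta_c$ are both sharp.

\begin{theorem}[Accuracy of the variational formulas]\label{thm:acc}
For each $\beta>0$ there is a $C$ such that the following holds for all small enough $\alpha>0$. With probability tending to one as $N\to\infty$, for all $n\le\alpha N$ and all $\bh$ with $\|\bh\|\le1$,
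\begin{align}
|F_N(\beta,\bh)-T_N(\beta,\bh)|&\le C\alpha\log(1/\alpha),\label{eq:accTAP}\\
|F_N(\beta,\bh)-\RS_N(\beta,\bh)|&\le4(\beta-\beta_c)_+\alpha^{2/3}+C\alpha\log(1/\alpha).\label{eq:accRS}
\end{align}
\end{theorem}

Call $\Phi:\cU_\alpha\to\R$ \emph{upper semicomputable} if $\Phi(\bu)=\inf_{j\ge1}\Phi_j(\bu)$, where some algorithm produces the rational numbers $\Phi_j(\bu)$ from $j$ and $\bu$. Every computable function has this property. So does every formula of Parisi type, by which we mean an infimum of a computable functional over an enumerable family of order parameters, such as step functions with rational data.

\begin{corollary}[Optimality of the replica symmetric formula]\label{cor:opt}
Let $\beta>\beta_c$ and $\alpha>0$ be rational, with $\alpha$ small enough depending on $\beta$. The limit $\lim_{\ell}\RS_N(\beta,\bu\otimes I_\ell)$ exists, is a computable function of $\bu\in\cU_\alpha$, and lies within $5(\beta-\beta_c)\alpha^{2/3}$ of both $\underline F(\beta,\bu)$ and $\overline F(\beta,\bu)$. Conversely, every upper semicomputable $\Phi$ satisfies
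\[
\sup_{\bu\in\cU_\alpha}\operatorname{dist}\big(\Phi(\bu),[\underline F(\beta,\bu),\overline F(\beta,\bu)]\big)\ge c_1(\beta-\beta_c)\alpha^{2/3}.
\]
\end{corollary}

In the worst case over profiles, then, no computable ansatz gains more than a universal factor over replica symmetry. The TAP principle does better by \eqref{eq:accTAP}, which is possible because it is a supremum in unbounded dimension.

We deduce Theorem \ref{thm:main} from its analogue at zero temperature.

\begin{theorem}[Ground state energy]\label{thm:gs}
There are universal constants $c_2,C_2,\alpha_2>0$ and $t_2\in\R$ such that for every rational $\alpha\in(0,\alpha_2]$, an algorithm converts any Turing machine $\M$ into a profile $\bu\in\cU_\alpha$ with $\|\bu\|\le C_2\alpha^{2/3}$ and
\begin{align*}
\M\text{ halts}\quad&\Longrightarrow\quad\underline G(\bu)\ge\sqrt2+(t_2+c_2)\alpha^{2/3},\\
\M\text{ does not halt}\quad&\Longrightarrow\quad\overline G(\bu)\le\sqrt2+(t_2-c_2)\alpha^{2/3}.
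\end{align*}
\end{theorem}

\begin{remark}
A profile prescribes the fields in the eigenbasis, so in the original coordinates they depend on the disorder. By Theorem \ref{thm:acc}, both formulas of \cite{BFK23} remain asymptotically exact for such fields as long as $n=o(N)$. We do not know whether undecidability persists for fields independent of $J$. We also neither prove nor use that $\underline F=\overline F$.
\end{remark}

\subsection{Discussion}

For fixed $n$ the constrained spherical models satisfy a Parisi formula \cite{PT07,Ko20}; see \cite{Che26} for recent work on spherical vector spin glasses. The TAP principle for the spherical SK model is due to \cite{BK19} for $n=1$ and to \cite{BFK23} for fixed $n$. The case $n=1$ was extended to general interaction matrices in \cite{BBF26}. Husson and Ko \cite{HK22} computed the free energy without external field for $n=o(N)$. Theorem \ref{thm:acc} is a quantitative development of these works. Its role here is to supply the matching upper bound and the passage to positive temperature.

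When $n$ is proportional to $N$, the partition function is a Harish-Chandra--Itzykson--Zuber integral with an additional linear source. Without the source its limit is given by the variational formula of Guionnet and Zeitouni \cite{GZ02}. Without the quadratic term it is the real version of the external field problem of Br\'ezin and Gross \cite{BG80}. Our results show that the combination of these two solvable integrals has no computable solution in general.

The maximization in $G_N$ is an unbalanced orthogonal Procrustes problem. For an arbitrary quadratic form this problem was recently proved NP-hard by Shu \cite{Shu26}; see also \cite{LLT25}. Those results concern finite instances, which are always decidable, and do not address the limit $\ell\to\infty$. Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNV20}, in the form with boundedly many answers from \cite{DFN24}. It is known to make dimension-free optimization of general trace expressions uncomputable \cite{GH24}, and to apply to constraint problems such as $3$-colouring \cite{CM24}. Here the quadratic Hamiltonian, the temperature and $\alpha$ are fixed, and only a weak linear term is available to carry the machine. Moreover the gap must not shrink with the size of the machine if it is to match \eqref{eq:accRS}.

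\subsection{Outline of proof}

Sections \ref{sec:LB} and \ref{sec:UB} prove Theorem \ref{thm:acc}. For the lower bound we recenter around a magnetization as in \cite{BK19,BFK23}, and integrate out the replicas one at a time as in \cite{HK22}. For the upper bound we separate the top eigendirections, again as in \cite{HK22}, and bound the rest by a Gaussian integral. All entropic losses are $O(\alpha\log(1/\alpha))$, which is much less than the width $\alpha^{2/3}$ of the spectral window occupied by $n$ orthogonal magnetizations. For $\beta>\beta_c$ and weak fields, the term of order $\alpha^{2/3}$ is therefore a ground state energy.

Section \ref{sec:GS} contains the construction. Without a field, the ground states are all the orthonormal bases of the top $n$-dimensional eigenspace. A field supported further down the spectrum selects among them. An exact identity reduces the ground state energy to the maximum of $\sum_io_i^\T C_io_i$ over orthonormal bases $(o_i)$ of $\R^n$, where $C_i$ is a matrix Stieltjes transform of the field evaluated at the $i$-th eigenvalue. By solving a moment problem we make $i\mapsto C_i$ imitate any step function whose $K$ values are projections. The energy then measures how well $K$ groups of basis vectors can be fitted into $K$ prescribed subspaces.

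This step loses a factor that depends on $K$, so we must encode games of arbitrary size with one fixed $K$. We do so by packing all the questions into a single measurement. Its block structure is enforced by eight commutation relations, which are robust thanks to Kazhdan's property (T). This part adapts the construction of quantum expanders from group representations, see \cite{Har08}.

\section{Preliminaries}

The letter $c$ stands for positive constants that may vary between occurrences. In Sections \ref{sec:LB}, \ref{sec:UB} and \ref{sec:concl} they may depend on $\beta$, and $\alpha$ is assumed small depending on $\beta$. We write $\delta=n/N\le\alpha$, so that $\delta\log(1/\delta)\le\alpha\log(1/\alpha)$. Scalar functions act on symmetric matrices through the eigenvalues, and $\|\cdot\|_F$ is the Frobenius norm.

The semicircle law and the convergence of the extreme eigenvalues give $\E\max_i|\lambda_i-\theta_i|\to0$. Replacing $\lambda_i$ by $\theta_i$ changes $F_N$, $T_N$ and $G_N$ by at most $(1+\beta)\max_i|\lambda_i-\theta_i|$, for all $n$ and $\bh$. \emph{We make this replacement from now on}, so nothing below is random. The function $\theta$ is H\"older continuous with exponent $2/3$, and
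\begin{equation}\label{eq:edge}
\sqrt2-\theta(t)=c_0t^{2/3}+O(t^{4/3}),\qquad c_0=(3\pi/2)^{2/3}/\sqrt2<2.
\end{equation}

Let $\Theta=\diag(\theta_1,\dots,\theta_N)$ and
\[
\cE(\bx)=\beta\Tr(\bx\Theta\bx^\T)+\Tr(\bh\bx^\T),\qquad g(s)=\tfrac12\log s+\tfrac12\beta^2s^2,\qquad s_*=\beta_c/\beta .
\]
With $S=I-\bmm\bmm^\T$ we have $\frac1NF_{\rm TAP}(\bmm)=\cE(\bmm)+\Tr g(S)$, and the Plefka condition is $0<S\le s_*I$. The function $g$ is concave on $(0,s_*]$, and
\begin{equation}\label{eq:gprime}
g'(s)-\sqrt2\beta=\beta^2(s_*-s)^2/s\ge0.
\end{equation}
If $\bh,\bx,\by$ have norm at most one, then
\begin{equation}\label{eq:lip}
|\cE(\bx)-\cE(\by)|\le cn\|\bx-\by\|.
\end{equation}
Both $F_N$ and $G_N$ are $1$-Lipschitz in $\bh$ for the operator norm.

The logarithmic potential $L(z)=\int\log|z-x|\,d\mu(x)$ equals $\frac12(z^2-1-\log2)$ on $[-\sqrt2,\sqrt2]$. At $z_b=b+\frac1{2b}$, with $0<b\le\beta_c$, it satisfies $L(z_b)=b^2-\log(2b)$ and $L'(z_b)=2b$. Let $\hat L$ equal $L$ on $[\sqrt2,\infty)$ and continue along the tangent line, of slope $\sqrt2$, to the left of $\sqrt2$. Then $\hat L$ is concave, and
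\begin{gather}
L(z)=\hat L(z)+\tfrac12(\sqrt2-z)_+^2\quad\text{for }z\ge0,\label{eq:LLhat}\\
\min_z\big(bz-\tfrac12\hat L(z)-\tfrac12\log(2eb)\big)=\tfrac12b^2\quad\text{for }0<b\le\beta_c,\label{eq:legendre}
\end{gather}
with the minimum attained at $z_b$.

A \emph{frame} is a matrix with orthonormal columns. Any matrix $Y$ with at least as many rows as columns has a polar factor, which is a frame $O$ with $Y=O(Y^\T Y)^{1/2}$. It satisfies
\begin{equation}\label{eq:polar}
\|O-Y\|_F\le\|Y^\T Y-I\|_F.
\end{equation}

\section{Lower bound}\label{sec:LB}

This section proves one half of \eqref{eq:accTAP}.

\begin{proposition}[TAP lower bound]\label{prop:LB}
For $N\ge N_0(\alpha)$, $n\le\alpha N$ and $\|\bh\|\le1$ we have $F_N\ge T_N-c\alpha\log(1/\alpha)$.
\end{proposition}

We first treat one replica without a field, confined to an arbitrary subspace of small codimension.

\begin{lemma}[One replica on a subspace]\label{lem:one}
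Let $N\ge N_0(\alpha)$ and $0\le b\le\beta_c$. If $\tau$ is uniform on the unit sphere of a subspace of codimension at most $4\alpha N$, then
\[
\tfrac1N\log\E e^{Nb\,\tau^\T\Theta\tau}\ge\tfrac12b^2-c\alpha\log(1/\alpha).
\]
\end{lemma}

\begin{proof}
The left side is $\sqrt2$-Lipschitz in $b$ and vanishes at $b=0$, so it suffices to treat finitely many values $b\in[\alpha,\beta_c]$. Put $t=4\alpha$ and $j=\lceil tN\rceil$. The law of $\tau$ is a mixture of uniform laws on spheres of codimension $j$. By Cauchy interlacing the expectation is therefore at least $\int\exp(Nb\sum_{i>j}\theta_ix_i^2)\,dx$, where $dx$ is the uniform probability on the unit sphere of $\R^{N-j}$.

The asymptotics of rank one spherical integrals \cite[Theorem 6]{GM05} (see also \cite[Theorem 2.4]{HK22}) state that $N^{-1}$ times the logarithm of this integral converges to
\[
\inf_{z>\theta(t)}\Big(bz-\frac12\int_{-\sqrt2}^{\theta(t)}\log\frac{2eb(z-x)}{1-t}\,d\mu(x)\Big).
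\]
The expression in brackets equals
\[
bz-\tfrac12L(z)-\tfrac12\log(2eb)+\frac12\int_{\theta(t)}^{\sqrt2}\log(2eb|z-x|)\,d\mu(x)+\frac{1-t}2\log(1-t).
\]
By \eqref{eq:edge}, \eqref{eq:LLhat} and \eqref{eq:legendre}, the first three terms add up to at least $b^2/2-c\alpha^{4/3}$. The last two add up to at least $-c\alpha\log(1/\alpha)$, because $b\ge\alpha$ and the density of $\mu$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LB}]
Fix $\bmm$ with $0<S=I-\bmm\bmm^\T\le s_*I$. Choose a subspace $V$ of dimension $3n$ containing the rows of $\bmm$, $\bmm\Theta$ and $\bh$, and let $\bv$ be the rowwise projection of $\bs$ onto $V$. Let $\mathcal K$ be the set of contractions with $n$ rows, all in $V$. Under $d\bs$ the matrix $\bv$ has density proportional to $|I-\bv\bv^\T|^{(N-4n-1)/2}$ on $\mathcal K$ \cite[Chapter 7]{Eat89}. Moreover
\[
\bs=\bv+(I-\bv\bv^\T)^{1/2}\bt,
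\]
where $\bt$ is independent of $\bv$ and has uniformly distributed orthonormal rows in $V^\perp$.

On $\mathcal K'=(1-\delta^2)\bmm+\delta^2\mathcal K$, convexity gives $I-\bv\bv^\T\ge(1-\delta^2)S$. Since the determinant is at most one on $\mathcal K$,
\[
\mathbb P(\bv\in\mathcal K')\ge\delta^{6n^2}\,|(1-\delta^2)S|^{N/2}.
\]
The inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ shows that $\|\bs-\bmm-S^{1/2}\bt\|\le c\delta$ on this event. By the choice of $V$,
\[
\cE(\bmm+S^{1/2}\bt)=\cE(\bmm)+\beta\Tr(S\bt\Theta\bt^\T).
\]
The law of $\bt$ is invariant under left rotations, so in the last term we may take $S=\diag(s_1,\dots,s_n)$. Given the preceding rows, the $k$-th row of $\bt$ is uniform on a sphere of codimension at most $4n$, and $\beta s_k\le\beta_c$. We apply Lemma \ref{lem:one} to each row and use \eqref{eq:lip} to obtain
\[
nF_N\ge\cE(\bmm)+\tfrac12\log|S|+\tfrac12\beta^2\Tr S^2-cn\alpha\log(1/\alpha).\qedhere
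\]
\end{proof}

\section{Upper bound}\label{sec:UB}

We now prove the other half of \eqref{eq:accTAP}, and then compare $T_N$ with $\RS_N$.

\begin{proposition}[TAP upper bound]\label{prop:UB}
For $n\le\alpha N$ and $\|\bh\|\le1$ we have $F_N\le T_N+c\alpha\log(1/\alpha)$.
\end{proposition}

Both arguments use a continuation of the TAP functional beyond the Plefka region. For $S=I-\bx\bx^\T>0$ and $z\in\R$ let
\[
f_z(\bx)=\cE(\bx)+\Tr g(S\wedge s_*)+\beta z\Tr(S-s_*)_+ .
\]

\subsection{Comparison with the TAP free energy}

For $z=\theta_{2n}$ the continuation does not increase the maximum.

\begin{lemma}[Restoring the Plefka condition]\label{lem:restore}
If $\bx\bx^\T<I$, then $f_{\theta_{2n}}(\bx)\le nT_N$.
\end{lemma}

\begin{proof}
The vectors supported on the first $2n$ coordinates and orthogonal to the rows of $\bx$ form a space of dimension at least $n$. Choose $\by$ with rows in this space and $\by\by^\T=(S-s_*)_+$. Both matrices $\bmm=\bx\pm\by$ satisfy $I-\bmm\bmm^\T=S\wedge s_*$. The average of their energies is $\cE(\bx)+\beta\Tr(\by\Theta\by^\T)\ge\cE(\bx)+\beta\theta_{2n}\Tr(S-s_*)_+$.
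\end{proof}

Next we replace the constraint by a convex one. Put $\kappa=\delta/\beta$.

\begin{lemma}[Relaxing the constraint]\label{lem:relax}
With $d\bx$ denoting Lebesgue measure,
\[
e^{nNF_N}\le e^{cnN\delta\log(1/\delta)}\Big(\frac N{2\pi e}\Big)^{nN/2}\int_{\bx\bx^\T\le(1-\kappa)I}e^{N\cE(\bx)}\,d\bx .
\]
\end{lemma}

\begin{proof}
Let $\bx$ have independent centered Gaussian entries of variance $(1-\kappa)/N$, and let $W=\bx\bx^\T/(1-\kappa)$. Then $\bs=(\bx\bx^\T)^{-1/2}\bx$ has law $d\bs$ and is independent of $W$. The Wishart density of $W$ is proportional to $|W|^{(N-n-1)/2}e^{-N\Tr W/2}$. It is log-concave, with its maximum at $W_0=(1-\frac{n+1}N)I$.

Since $\E\|W\|^{1/2}\le2$, we have $\mathbb P(\|W-W_0\|\le16)\ge\frac12$. Contracting towards $W_0$ does not decrease the density. Hence $A=\{\|W-W_0\|\le\delta\}$ has probability at least $\frac12(\delta/16)^{n^2}$.

On $A$ we have $(1-3\delta)I\le W\le I$. It follows that $\bx\bx^\T\le(1-\kappa)I$ and $\|\bx-\bs\|\le c\delta$, and that the density of $\bx$ is at most $(N/2\pi e)^{nN/2}e^{cnN\delta}$. Now use $e^{nNF_N}=\E[e^{N\cE(\bs)}1_A]/\mathbb P(A)$ and \eqref{eq:lip}.
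\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:UB}]
In the integral of Lemma \ref{lem:relax} write $\bx=(\bv,\bw)$, where $\bv$ consists of the first $2n$ columns. For fixed $\bv$ the admissible $\bw$ form a compact convex set $\mathcal K_{\bv}$. Let $\Lambda\ge\theta_{2n}I$. On $\mathcal K_{\bv}$ the energy is at most
\[
\cE(\bx)+\beta\Tr\Lambda\big((1-\kappa)I-\bx\bx^\T\big),
\]
a concave function of $\bw$ with quadratic part $-\beta\sum_{i>2n}w_i^\T(\Lambda-\theta_iI)w_i$. Expand it around its maximizer in $\mathcal K_{\bv}$. The linear term is nonpositive on $\mathcal K_{\bv}$. The Gaussian integral that remains, multiplied by $(N/2\pi e)^{n(N-2n)/2}$, equals $\prod_{i>2n}|2e\beta(\Lambda-\theta_iI)|^{-1/2}$.

For $z\ge\theta_{2n}\ge1$,
\[
\frac1N\sum_{i>2n}\log(z-\theta_i)\ge\int_{-\sqrt2}^{\theta_{2n}}\log(z-x)\,d\mu(x)\ge L(z)-2\delta z\ge\hat L(z)-2\delta z .
\]
The resulting error $\delta\Tr\Lambda$ cancels against $-\beta\kappa\Tr\Lambda$. We get
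\begin{equation}\label{eq:inner}
\frac1N\log\Big[\Big(\frac N{2\pi e}\Big)^{n(N-2n)/2}\int_{\mathcal K_{\bv}}e^{N\cE(\bx)}d\bw\Big]\le\inf_{\Lambda\ge\theta_{2n}I}\,\max_{\bw\in\mathcal K_{\bv}}\Psi(\bx,\Lambda)+cn\delta,
\end{equation}
where, with $S=I-\bx\bx^\T$,
\[
\Psi(\bx,\Lambda)=\cE(\bx)+\beta\Tr(\Lambda S)-\tfrac12\Tr\hat L(\Lambda)-\tfrac n2\log(2e\beta).
\]

The function $\Psi$ is continuous, concave in $\bw$ and convex in $\Lambda$. By Sion's minimax theorem we may choose $\Lambda$ after $\bw$, and we take it diagonal in an eigenbasis of $S$. To an eigenvalue $s\le s_*$ of $S$ we assign $z_{\beta s}$, which contributes $g(s)$ by \eqref{eq:legendre}. To an eigenvalue $s>s_*$ we assign $\theta_{2n}$. As $\hat L$ has slope $\sqrt2=2\beta s_*$ to the left of $\sqrt2$, this contributes $g(s_*)+\beta\theta_{2n}(s-s_*)$. For this choice $\Psi(\bx,\Lambda)=f_{\theta_{2n}}(\bx)$, so \eqref{eq:inner} is at most $nT_N+cn\delta$ by Lemma \ref{lem:restore}.

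It remains to integrate over $\bv$, which lies in the ball of radius $\sqrt n$ in $\R^{2n^2}$. The volume of this ball times $(N/2\pi e)^{n^2}$ is at most $(2\delta)^{-n^2}$.
\end{proof}

\subsection{Comparison with the replica symmetric formula}

The replica symmetric formula is obtained by replacing $\theta_{2n}$ with the edge $\sqrt2$.

\begin{lemma}[Primal form]\label{lem:primal}
We have $n\RS_N=\sup_{\bx\bx^\T<I}f_{\sqrt2}(\bx)$. This remains true for arbitrary numbers $\theta_i<\sqrt2$.
\end{lemma}

\begin{proof}
The function $\cE(\bx)-\sqrt2\beta\Tr(\bx\bx^\T)$ is concave, and for $\tQ>0$ the convex constraint $\bx\bx^\T\le\tQ$ is strictly feasible. Strong duality, with multiplier $\beta(\Lambda-\sqrt2I)$, gives
\[
\GSE_N(\beta,\bh,\tQ)=\max_{\bx\bx^\T\le\tQ}\big(\cE(\bx)+\sqrt2\beta\Tr(\tQ-\bx\bx^\T)\big).
\]
Put $S'=I-\tQ$. Then $n\RS_N$ is the supremum of $\cE(\bx)+\sqrt2\beta\Tr S+\Tr(g(S')-\sqrt2\beta S')$ over $\bx$ and $0<S'<I$ with $S'\le S$ and $S'\le s_*I$. By \eqref{eq:gprime} and Weyl's monotonicity theorem this quantity is at most $f_{\sqrt2}(\bx)$. Equality holds for $S'=S\wedge s_*$, which is admissible on the dense set of $\bx$ of rank $n$.
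\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acc}]
Propositions \ref{prop:LB} and \ref{prop:UB} give \eqref{eq:accTAP}. On the Plefka region $f_{\sqrt2}=F_{\rm TAP}/N$, and everywhere $\beta\Tr(S-s_*)_+\le n(\beta-\beta_c)_+$. Lemmas \ref{lem:restore} and \ref{lem:primal} and \eqref{eq:edge} thus yield
\[
0\le\RS_N-T_N\le(\beta-\beta_c)_+(\sqrt2-\theta_{2n})\le4(\beta-\beta_c)_+\alpha^{2/3}.\qedhere
\]
\end{proof}

\begin{lemma}[Computability]\label{lem:comp}
For rational $\beta$ the numbers $r_\ell=\RS_N(\beta,\bu\otimes I_\ell)$ converge, and the limit is a computable function of the profile $\bu$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:RS} does not change when $(\bh,\Theta)$ is replaced by $(\bh\otimes I_j,\Theta\otimes I_j)$. Indeed, the new objective is concave in $\tQ$, convex in $\Lambda$, and invariant under conjugation of both by $I\otimes O$ for signed permutation matrices $O$. By averaging we may restrict first $\tQ$ and then $\Lambda$ to matrices of the form $A\otimes I_j$.

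The entries of $\Theta\otimes I_j$ are within $cN^{-2/3}$ of the classical locations in dimension $Nj$. Lemma \ref{lem:primal} then gives $|r_{\ell j}-r_\ell|\le c\ell^{-2/3}$ for all $j$ and $\ell$. So $(r_\ell)$ is a Cauchy sequence with an explicit rate. Each $r_\ell$ is computable, since $\exp f_{\sqrt2}$ extends to a computable continuous function on the ball $\|\bx\|\le1$.
\end{proof}

\section{Ground state energy}\label{sec:GS}

We link ground states to Turing machines through a geometric problem. Let $\Pi=(\Pi_1,\dots,\Pi_K)$ be orthogonal projections in $\R^d$, where $K$ divides $d$. For $n=d\ell$ define their \emph{misfit}
\[
\mis_\ell(\Pi)=\frac1n\min_O\sum_{a=1}^K\big\|\big((I-\Pi_a)\otimes I_\ell\big)O_a\big\|_F^2 .
\]
The minimum is over orthogonal $n\times n$ matrices $O=(O_1,\dots,O_K)$, split into blocks of $n/K$ consecutive columns. To compute a real matrix will mean to compute it to any requested precision. Theorem \ref{thm:gs} follows from two propositions.

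\begin{proposition}[From subspaces to fields]\label{prop:field}
For all $K\ge1$ and $\eta>0$ there are $\varepsilon,C,\alpha_1>0$, $d_1\in\mathbb N$ and $A\in\R$ with the following property. Let $\alpha\le\alpha_1$ and $d\ge d_1$, with $d/K$ and $d/\alpha$ integers. From projections $\Pi_1,\dots,\Pi_K$ in $\R^d$ one can compute $\bu\in\R^{d\times(d/\alpha)}$ such that $\|\bu\|\le C\alpha^{2/3}$ and, for all $\ell$,
\[
\big|G_N(\bu\otimes I_\ell)-\sqrt2-\alpha^{2/3}\big(A-\varepsilon\mis_\ell(\Pi)\big)\big|\le\eta\varepsilon\alpha^{2/3}.
\]
\end{proposition}

\begin{proposition}[From machines to subspaces]\label{prop:game}
There are universal $K$ and $\eta_0>0$ such that from any Turing machine $\M$ one can compute a multiple $d$ of $K$ and projections $\Pi_1,\dots,\Pi_K$ in $\R^d$ with the following property. If $\M$ halts, then $\mis_\ell(\Pi)\to0$ as $\ell\to\infty$. Otherwise $\mis_\ell(\Pi)\ge\eta_0$ for all $\ell$.
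\end{proposition}

\subsection{From subspaces to fields}

A field that is separated from the top $n$ eigenvalues can be eliminated exactly.

\begin{lemma}[Eliminating the field]\label{lem:exact}
Let $D=\diag(D_1,\dots,D_N)$ with $D_1\le\dots\le D_N$, and let $\gamma>0$. Suppose that $\by\in\R^{n\times N}$ has $\|\by\|\le\gamma$, and that its columns $y_j$ vanish outside $\mathcal J=\{j:D_j\ge D_n+\gamma\}$. Then
\[
\max_{\bv\bv^\T=I}\big(2\Tr(\by\bv^\T)-\Tr(\bv D\bv^\T)\big)=-\sum_{i=1}^nD_i+\max_{(o_i)}\sum_{i=1}^no_i^\T C_io_i,\qquad C_i=\sum_{j\in\mathcal J}\frac{y_jy_j^\T}{D_j-D_i},
\]
where $(o_i)$ runs over the orthonormal bases of $\R^n$.
\end{lemma}

\begin{proof}
Given a basis put $\Lambda=\sum_iD_io_io_i^\T$, so that $\sum_io_i^\T C_io_i=\sum_{j\in\mathcal J}y_j^\T(D_j-\Lambda)^{-1}y_j$. Write $\bv=\bv'+\bv''$, where $\bv''$ retains the columns in $\mathcal J$. Since $\bv'\bv'^\T+\bv''\bv''^\T=I$, the objective on the left equals
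\begin{equation}\label{eq:split}
-\Tr\Lambda+\Big[\Tr(\Lambda\bv'\bv'^\T)-\Tr(\bv'D\bv'^\T)\Big]+\sum_{j\in\mathcal J}\Big(2y_j\cdot v_j-v_j^\T(D_j-\Lambda)v_j\Big).
\end{equation}
The $j$-th summand is at most $y_j^\T(D_j-\Lambda)^{-1}y_j$, with equality for $v_j=(D_j-\Lambda)^{-1}y_j$.

Given $\bv$, let the $o_i$ be eigenvectors of $\bv'\bv'^\T$ in decreasing order of the eigenvalues. The square bracket in \eqref{eq:split} is then nonpositive by von Neumann's trace inequality. This proves the upper bound.

Conversely, given a basis, set $v_j=(D_j-\Lambda)^{-1}y_j$ for $j\in\mathcal J$. Then $\bv''=\int_0^\infty e^{t\Lambda}\by e^{-tD}dt$ has norm at most $\|\by\|/\gamma\le1$. Set $v_i=(I-\bv''\bv''^\T)^{1/2}o_i$ for $i\le n$, and let the other columns vanish. Then $\bv\bv^\T=I$, and the square bracket is zero.
\end{proof}

The next lemma produces a prescribed polynomial as the leading perturbation of a Stieltjes transform. The unperturbed part must not depend on the offset $x$, because the eigenvalues vary across each block of the profile.

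\begin{lemma}[A moment problem]\label{lem:moment}
Fix $K$, $R$ and a polynomial $p$ of degree less than $R$. For large $Y$ put $\rho=Y^{-2/3}$. There are weights $w_1(x),\dots,w_{R+1}(x)\in[\frac12,2]$ such that, uniformly in $x\in[0,2K]$ and $\xi\in[0,1]$,
\[
\sum_{l=1}^{R+1}\frac{w_l(x)}{(lY+x)^{2/3}-\xi}=\chi(\xi)+\rho^{R+1}p(\xi)+O(\rho^{R+2}).
\]
Here $\chi$ is a polynomial that depends only on $R$ and $Y$.
\end{lemma}

\begin{proof}
Write $p(\xi)=\sum_{j\le R}p_j\xi^j$, where $p_R=0$. Let $t_l=(l+x/Y)^{-2/3}$ and $\nu_j=\sum_{l\le R+1}l^{-2(j+1)/3}$. Define the weights by
\[
\sum_{l}w_l(x)\,t_l^{j+1}=\nu_j+\rho^{R-j}p_j,\qquad j=0,\dots,R.
\]
As $Y\to\infty$ this converges, uniformly in $x$, to an invertible Vandermonde system with solution $(1,\dots,1)$. So the weights exist and lie in $[\frac12,2]$ for large $Y$. The expansion $((lY+x)^{2/3}-\xi)^{-1}=\sum_{j\ge0}(\rho t_l)^{j+1}\xi^j$ gives the claim with $\chi(\xi)=\sum_{j\le R}\nu_j\rho^{j+1}\xi^j$.
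\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:field}]
Choose polynomials $p^1,\dots,p^K$ with rational coefficients such that
\begin{equation}\label{eq:poly}
\sum_{a=1}^K\int_0^1\big|p^a(x^{2/3})-1_{\{\lceil Kx\rceil=a\}}\big|\,dx\le\eta/3,
\end{equation}
and let $R$ exceed their degrees. Set $p^{K+a}=0$ and $\Pi_{K+a}=I-\Pi_a$ for $a\le K$. Let $Y\ge2K$ be a large integer, and let $w^a_l$ be the weights of Lemma \ref{lem:moment} for $p^a$. We assume $1/\alpha\ge(R+2)Y$.

Define $\by_0\in\R^{d\times(d/\alpha)}$ by blocks of $d$ consecutive columns. For $a\le2K$ and $l\le R+1$, block number $lY+a$ is
\[
\Pi_a\,\diag\Big(w^a_l(a-1+i/d)^{1/2}\Big)_{i=1,\dots,d}.
\]
All other columns are zero. Then $\|\by_0\|^2\le2K(R+1)$. We take
\[
\bu=2c_0\alpha^{2/3}\by_0,\qquad\by=\by_0\otimes I_\ell,\qquad D=\frac{\sqrt2I-\Theta}{c_0\alpha^{2/3}},
\]
so that
\begin{equation}\label{eq:rescale}
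G_N(\bu\otimes I_\ell)=\sqrt2+\frac{c_0\alpha^{2/3}}n\max_{\bv\bv^\T=I}\big(2\Tr(\by\bv^\T)-\Tr(\bv D\bv^\T)\big).
\end{equation}

Let $o(1)$ denote terms that tend to zero as $\alpha\to0$ and $d\to\infty$ with $Y$ fixed, uniformly in $\Pi$ and $\ell$. By \eqref{eq:edge}, $D_j=(j/n)^{2/3}+o(1)$ for $j\le(R+2)Yn$. The nonzero columns of $\by$ have index $j>Yn$. For large $Y$ and small $\alpha$, Lemma \ref{lem:exact} therefore applies with $\gamma=Y^{2/3}/2$.

Replacing $D_j$ by $(\lceil j/\ell\rceil/d)^{2/3}$ and $D_i$ by $\xi_i=(i/n)^{2/3}$ changes $C_i$ by $o(1)$ in operator norm. After this replacement, the blocks with a given $a$ contribute $(\Pi_a\Delta\Pi_a)\otimes I_\ell$, where $\Delta$ is diagonal and each of its entries is a sum as in Lemma \ref{lem:moment}. Since $\sum_{a\le2K}\Pi_a=KI$,
\[
C_i=K\chi(\xi_i)I+\rho^{R+1}\sum_{a=1}^Kp^a(\xi_i)\,\Pi_a\otimes I_\ell+O(\rho^{R+2})+o(1)
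\]
in operator norm, where the implied constant depends only on $K$ and $R$. Passing to Riemann sums and using \eqref{eq:poly}, we find that $n^{-1}$ times the maximum in \eqref{eq:rescale} differs from
\[
\int_0^1\big(K\chi(x^{2/3})-x^{2/3}\big)dx+\rho^{R+1}\big(1-\mis_\ell(\Pi)\big)
\]
by at most $\frac\eta3\rho^{R+1}+O(\rho^{R+2})+o(1)$. Choose first $Y$, and then $\alpha_1$ and $d_1$, so that this is at most $\eta\rho^{R+1}$. The claim follows with $\varepsilon=c_0\rho^{R+1}$.
\end{proof}

\subsection{From machines to subspaces}

All constants in this subsection are universal. For a square matrix $Z$ of size $k$ we use the normalized norm $\|Z\|_\tau=k^{-1/2}\|Z\|_F$. A \emph{measurement} is a family of $r$ orthogonal projections with sum $I$.

A \emph{game} with $r$ answers consists of a finite list of pairs of questions $(x,x')$, repetitions allowed, and for each pair a set of rejected answers $(b,b')\in\{1,\dots,r\}^2$. A \emph{strategy} assigns to each question $x$ a measurement $(A^x_b)_b$ on a common finite-dimensional Hilbert space. Its \emph{loss} is the average over the list of
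\[
\sum_{(b,b')\text{ rejected}}\|A^x_bA^{x'}_{b'}\|_\tau^2 .
\]
These are the synchronous quantum strategies of the theory of nonlocal games. We use the following result, which combines \cite{JNV20} with the answer reduction of \cite{DFN24}; see also \cite[Section 1 and Theorem 2.2]{CM24}.

\begin{theorem}[$\mathrm{MIP}^*=\mathrm{RE}$ with boundedly many answers]\label{thm:mip}
There are an integer $r$ and an algorithm that converts any Turing machine $\M$ into a game with $r$ answers, such that the infimum of the loss over all strategies is $0$ if $\M$ halts and at least $1/2$ otherwise.
\end{theorem}

Fix this game, and let $\loss_\ell$ be the least loss of a strategy on $\R^\ell$. A complex strategy gives a real one of twice the dimension with the same loss. Taking direct sums and padding, we see that $\loss_\ell\to0$ if $\M$ halts. Otherwise $\loss_\ell\ge1/2$ for all $\ell$.

Let $E$ contain two elements $e,\bar e$ for each listed pair $(x,x')$, with $x(e)=x$ and $x(\bar e)=x'$, and extend $e\mapsto\bar e$ to an involution. Let $\mathrm{Rej}(e)$ be the set of rejected answers to $(x(e),x(\bar e))$, in this order. We replace the game by the disjoint union of $r$ copies of it, with the answer labels cyclically shifted. This does not change $\loss_\ell$. By shifting an optimal strategy along with the labels, we obtain an optimal strategy for which
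\begin{equation}\label{eq:balanced}
\sum_{e\in E}\Tr A_b^{x(e)}\text{ does not depend on }b.
\end{equation}

Let $\Omega$ be the projective plane over a prime field, chosen so that $|\Omega|\ge2|E|$ and $|\Omega|$ exceeds a large constant. Put $p=|\Omega||E|$, a multiple of $r$. We work in $\R^\Omega\otimes\R^E\otimes\R^\ell$, and matrices on $\R^\Omega\otimes\R^E$ are silently tensored with $I_\ell$. A strategy on $\R^\ell$ is the same as one measurement in the algebra
\[
\mathcal A=\Big\{I_\Omega\otimes\bigoplus_{e\in E}Z^{x(e)}:\ Z^x\in\R^{\ell\times\ell}\Big\}.
\]
Membership in $\mathcal A$ can be tested with a bounded number of relations.

\begin{lemma}[Eight commutation relations]\label{lem:exp}
One can compute signed permutation matrices $U_1,\dots,U_8$ on $\R^\Omega\otimes\R^E$ that commute with $\mathcal A$ and have the following property. For every $\ell$ and every symmetric $Z$ there is a symmetric $Z'\in\mathcal A$ with
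\[
\|Z-Z'\|_\tau\le c\sum_{s=1}^8\|[U_s,Z]\|_\tau+c\|Z\|\,|\Omega|^{-1/2}.
\]
\end{lemma}

\begin{proof}
The group $\mathrm{SL}_3(\mathbb Z)$ acts $2$-transitively on $\Omega$. Let $U_1,\dots,U_6$ be the permutations of the factor $\R^\Omega$ given by its six elementary generators. The group has property (T) \cite{BHV08}: in any orthogonal representation, the distance from a vector to the invariant vectors is at most a universal constant times the sum of its displacements by the generators. Apply this to the action by conjugation. The group average $\bar Z$ then satisfies $\|Z-\bar Z\|_\tau\le c\sum_{s\le6}\|[U_s,Z]\|_\tau$.

By $2$-transitivity, $\bar Z=(I-P)\otimes Z_0+P\otimes\tilde Z_0$, where $P$ projects onto the constant vectors of $\R^\Omega$. Both $Z_0$ and $\tilde Z_0$ have norm at most $\|Z\|$, so $\|\bar Z-I\otimes Z_0\|_\tau\le2\|Z\||\Omega|^{-1/2}$.

Number the points of $\Omega$ as $\omega=0,\dots,|\Omega|-1$. For any $k\le|\Omega|$, each residue modulo $k$ has frequency at least $1/(2k)$. Recall also that under a finite group of linear isometries, the mean squared displacement of a vector is twice its squared distance to its average.

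Label $E$ by distinct bit strings of length $j=\lceil\log_2|E|\rceil$. Let $\Delta_\omega=\diag((-1)^{e\cdot\omega})_{e\in E}$, where $\omega$ is read through its last $j$ binary digits, and let $U_7=\bigoplus_\omega\Delta_\omega$. Averaging $\Delta_\omega Z_0\Delta_\omega$ over $\omega$ modulo $2^j$ gives the block diagonal part $Z_1$ of $Z_0$. Hence
\[
\|Z_0-Z_1\|_\tau\le\|[U_7,I\otimes Z_0]\|_\tau .
\]
Finally let $\pi$ be a permutation of $E$ whose cycles are the fibres of $e\mapsto x(e)$, and let $U_8=\bigoplus_\omega\pi^\omega$. Let $Z_2$ be obtained by averaging the blocks of $Z_1$ over each fibre. The same argument on each cycle gives
\[
\|Z_1-Z_2\|_\tau\le\|[U_8,I\otimes Z_1]\|_\tau .
\]
Take $Z'=I\otimes Z_2$. The claim follows from the triangle inequality, since $Z\mapsto[U_s,Z]$ is $2$-Lipschitz.
\end{proof}

Let $T_{bb'}=I_\Omega\otimes\sum_{e:(b,b')\in\mathrm{Rej}(e)}1_e1_{\bar e}^\T$, where the $1_e$ are the basis vectors of $\R^E$. This is a contraction. Consider the list $\mathcal C$ of triples
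\[
(b,U_s,b')\quad(b\ne b',\ s\le8)\qquad\text{and}\qquad(b,T_{bb'},b')\quad(\text{all }b,b').
\]
Its length is universal. Define
\[
\cost_\ell=\min\sum_{(b,T,b')\in\mathcal C}\|P_bTP_{b'}\|_\tau^2,
\]
where the minimum is over measurements on $\R^{p\ell}$ in which each $P_b$ has rank $p\ell/r$.

\begin{lemma}[A single measurement]\label{lem:cost}
We have $\cost_\ell\le\loss_\ell\le c(\cost_\ell+|\Omega|^{-1})$.
\end{lemma}

\begin{proof}
For a measurement in $\mathcal A$ the terms with $U_s$ vanish, and the remaining terms add up to the loss of the corresponding strategy. With \eqref{eq:balanced} this gives the first inequality.

For the second, let $(P_b)$ be a minimizer, $\zeta=\cost_\ell+|\Omega|^{-1}$ and $Z=\sum_bbP_b$. We have $[U_s,Z]=\sum_{b\ne b'}(b'-b)P_bU_sP_{b'}$. So Lemma \ref{lem:exp} provides a symmetric $Z'\in\mathcal A$ with $\|Z-Z'\|_\tau^2\le c\zeta$. Round each eigenvalue of $Z'$ to a nearest point of $\{1,\dots,r\}$, obtaining $Z''=\sum_bbP''_b\in\mathcal A$. The Hoffman--Wielandt inequality gives $\|Z''-Z'\|_\tau\le\|Z-Z'\|_\tau$.

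A $1$-Lipschitz function of a symmetric matrix is $1$-Lipschitz in the Frobenius norm. Applying $z\mapsto(1-|z-b|)_+$ we get $\|P_b-P_b''\|_\tau^2\le c\zeta$. Thus $(P''_b)$ is a strategy with loss at most $c\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:game}]
We first duplicate the measurement, so that each pair of projections carries at most one constraint. Introduce $K_0=r(2|\mathcal C|+1)$ labels $a=(b,j)$, with $0\le j\le2|\mathcal C|$. Define a symmetric matrix $B$ with $K_0\times K_0$ blocks of size $p$ by
\[
B_{(b,j),(b',0)}=I\quad(b\ne b',\text{ all }j),\qquad B_{(b,2i-1),(b',2i)}=T\quad\text{if $(b,T,b')$ is the $i$-th triple of $\mathcal C$}.
\]
The blocks not determined by these rules and symmetry are zero. This includes the diagonal blocks. For frames $X_a$ of size $p\ell\times(p\ell/r)$ put $P_a=X_aX_a^\T$ and
\[
\res(X)=\sum_{a,a'}\|P_aB_{aa'}P_{a'}\|_\tau^2,\qquad\res_\ell=\min_X\res(X).
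\]
We claim that
\begin{equation}\label{eq:res}
\tfrac12\res_\ell\le\cost_\ell\le c\res_\ell .
\end{equation}
The first inequality follows by taking $P_{(b,j)}=P_b$. For the second, apply \eqref{eq:polar} to the square matrix $(X_{(1,0)},\dots,X_{(r,0)})$. Its polar factor yields a measurement $(P_b)$ with equal ranks and $\|P_b-P_{(b,0)}\|_\tau^2\le c\res(X)$. The identity blocks of $B$ then give $\|P_{(b,j)}(I-P_b)\|_\tau^2\le c\res(X)$ for all $j$. Projections $P,P'$ of equal rank satisfy $\|P-P'\|_\tau^2=2\|P(I-P')\|_\tau^2$. So $\|P_{(b,j)}-P_b\|_\tau^2\le c\res(X)$, and \eqref{eq:res} follows.

We now turn these constraints into plain orthogonality. Let $d=K_0p$ and $\Gamma=I+B/K_0$. All blocks of $B$ are contractions, so $0<\Gamma\le2I$. The block columns $V_a\in\R^{d\times p}$ of $\Gamma^{1/2}$ satisfy
\[
V_a^\T V_a=I,\qquad V_a^\T V_{a'}=B_{aa'}/K_0\quad(a\ne a').
\]
Number the labels from $1$ to $K_0$ and put $K=rK_0$. Define $\Pi_a=V_aV_a^\T$ for $a\le K_0$, and $\Pi_a=I$ for $K_0<a\le K$. With $n=d\ell$ we have $n/K=p\ell/r$.

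For any frames $X_a$, the matrix $W=(V_1X_1,\dots,V_{K_0}X_{K_0})$ satisfies
\begin{equation}\label{eq:W}
\|W\|\le\sqrt2,\qquad\|W^\T W-I\|_F^2=p\ell K_0^{-2}\res(X).
\end{equation}
Complete its polar factor to an orthogonal matrix. By \eqref{eq:polar} this shows $\mis_\ell(\Pi)\le c\res_\ell$.

Conversely, let $O$ attain $\mis_\ell(\Pi)$. For $a\le K_0$ let $X_a$ be a polar factor of $V_a^\T O_a$, whose singular values $\varsigma_i$ lie in $[0,1]$. Then
\[
\|O_a-V_aX_a\|_F^2=2\sum_i(1-\varsigma_i)\le2\sum_i(1-\varsigma_i^2)=2\|(I-\Pi_a)O_a\|_F^2 .
\]
With $O'=(O_1,\dots,O_{K_0})$ we have $\|W^\T W-I\|_F\le3\|W-O'\|_F$, so \eqref{eq:W} gives $\res_\ell\le c\mis_\ell(\Pi)$.

Together with \eqref{eq:res} and Lemma \ref{lem:cost}, these bounds give
\[
\mis_\ell(\Pi)\le c\loss_\ell\qquad\text{and}\qquad\loss_\ell\le c\big(\mis_\ell(\Pi)+|\Omega|^{-1}\big).
\]
Since $|\Omega|$ is large, the proposition follows from Theorem \ref{thm:mip}.
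\end{proof}

\subsection{Proofs of the main results}\label{sec:concl}

\begin{proof}[Proof of Theorem \ref{thm:gs}]
Take $K$, $\eta_0$ and $\Pi$ from Proposition \ref{prop:game}, and put $\eta=\eta_0/8$. Replacing each $\Pi_a$ by $\Pi_a\otimes I_j$ replaces $\mis_\ell$ by $\mis_{j\ell}$, so we may assume that $d$ meets the requirements of Proposition \ref{prop:field}. Approximate the resulting matrix by a rational $\bu$, to within $\eta\varepsilon\alpha^{2/3}$ in operator norm. For small $\alpha$ we have $\bu\in\cU_\alpha$, and
\[
\big|G_N(\bu\otimes I_\ell)-\sqrt2-\alpha^{2/3}\big(A-\varepsilon\mis_\ell(\Pi)\big)\big|\le\tfrac14\varepsilon\eta_0\alpha^{2/3}.
\]
The claim follows with $t_2=A-\varepsilon\eta_0/2$ and $c_2=\varepsilon\eta_0/4$.
\end{proof}

To pass to positive temperature, we show that in a weak field little is lost by maximizing the TAP functional on the boundary $S=s_*I$ of the Plefka region.

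\begin{lemma}[Weak fields]\label{lem:weak}
Let $\beta>\beta_c$ and $q=1-s_*$. Then
\[
0\le T_N(\beta,\bh)-g(s_*)-(\beta-\beta_c)\,G_N\Big(\frac{\bh}{\beta\sqrt q}\Big)\le c\|\bh\|^{3/2}.
\]
\end{lemma}

\begin{proof}
Since $\beta q=\beta-\beta_c$, the lower bound follows by taking $\bmm=\sqrt q\,\bv$ with $\bv\bv^\T=I$. Any $\bmm$ in the Plefka region has the form $(qI+X)^{1/2}\bv$ with $\bv\bv^\T=I$ and $0\le X<s_*I$. As $\Theta\le\sqrt2I$,
\[
\cE(\bmm)\le\cE(\sqrt q\,\bv)+\Big(\sqrt2\beta+\frac{\|\bh\|}{2\sqrt q}\Big)\Tr X .
\]
Integrating \eqref{eq:gprime} gives $g(s_*-x)+\sqrt2\beta x\le g(s_*)-\beta^2x^3/3$ for $0\le x<s_*$. Each eigenvalue $x$ of $X$ therefore adds at most $\|\bh\|x/(2\sqrt q)-\beta^2x^3/3\le c\|\bh\|^{3/2}$ to $F_{\rm TAP}/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bu'$ be the profile of Theorem \ref{thm:gs}. Fix a rational $\gamma$ with $|\gamma-\beta\sqrt q|\le\alpha$, and put $\bu=\gamma\bu'$. Then $\|\bu\|\le c\alpha^{2/3}\le1$. Propositions \ref{prop:LB} and \ref{prop:UB}, Lemma \ref{lem:weak} and the Lipschitz property of $G_N$ give, for large $\ell$,
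\[
\big|F_N(\beta,\bu\otimes I_\ell)-g(s_*)-(\beta-\beta_c)G_N(\bu'\otimes I_\ell)\big|\le c\alpha\log(1/\alpha).
\]
For small $\alpha$ the right side is at most $\frac12c_2(\beta-\beta_c)\alpha^{2/3}$. The theorem follows with $c_1=c_2/2$ and $t=g(s_*)+(\beta-\beta_c)(\sqrt2+t_2\alpha^{2/3})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
The first statement follows from Lemma \ref{lem:comp} and \eqref{eq:accRS}. Suppose that $\Phi=\inf_j\Phi_j$ violates the second. Let $\bu_\M$ be the profile of Theorem \ref{thm:main}. For a fixed rational $t'$ close enough to $t$, a machine $\M$ runs forever exactly when $\Phi(\bu_\M)<t'$, that is, when $\Phi_j(\bu_\M)<t'$ for some $j$. Searching for such a $j$ while simulating $\M$ would decide the halting problem.
\end{proof}

\end{document}
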